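# Exact Probability Levels for the Sufficiency of Pontryagin's Principle under Gaussian Control Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider linear control systems whose control operator and source term depend affinely on a Gaussian vector. The final state must lie in a closed convex target with probability at least $c$. We show that the feasible set is convex as soon as $c$ reaches an explicit level, which depends only on the number $k$ of gains in the control operator and on their signal-to-noise ratio $\beta$. The noise in the source term does not affect it. For finite $\beta$, the level is $2\Phi(\sqrt{\beta^2+2})-1$ if $k=1$ and $\Phi\big((\beta+\sqrt{\beta^2+4k+4})/2\big)$ if $k\ge2$. From this level on, Pontryagin's principle is sufficient for concave objectives under a Slater condition. Under a rank condition, convexity fails for some target at every lower positive level. The proof rests on a new inequality of Ehrhard type for integrals along rays.

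**Keywords** Optimal control problems · Pontryagin maximum principle · Chance constraints · Eventual convexity · Ehrhard's inequality

**Mathematics Subject Classification** 49K45 · 90C15 · 52A40

## 1 Introduction

When a control has to be chosen before the data of a system are known, it is natural to ask that a target be reached with a prescribed probability. Optimality conditions then single out candidate controls. Whether these are optimal depends on the convexity of the feasible set, which can fail even for linear dynamics and a convex target.

For additive log-concave noise, Prékopa's theorem [13] gives convexity at every probability level. When the noise multiplies the decision, one can only expect convexity at high levels. For Gaussian noise, the level $1/2$ suffices if the target is a half-space [8, 12] or a slab [11]. Separable constraints are treated in [7] and, recently, in [16]. For general convex constraints, the reference results are due to van Ackooij and Malick [15] and to Laguel, van Ackooij, Malick and Matiussi Ramalho [9]. They use the spherical-radial decomposition of the whole random vector and assume a generalized concavity of the radius function. Their thresholds tend to one with the dimension of that vector.

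Van Ackooij, Henrion and Zidani [14] proved a Pontryagin principle for chance-constrained problems governed by

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B(\xi)u(t)+E(t,\xi),\qquad \mathbf x(0)=x_0, \tag{1}$$

where $B$ and $E$ are affine in the $n$-dimensional random vector $\xi$. For Gaussian $\xi$, they obtain convexity above the level $\Phi(\sqrt{n-\alpha})$, provided that the radius function is $\alpha$-concave, and they note that this level is conservative [14, Proposition 4.1, Remark 4.3]. Here $\Phi$ is the standard normal distribution function.

The vector $\xi$ plays two different roles in (1). In the boundary control example of [14], a single random gain multiplies the control, while arbitrarily many random variables describe the source. The source alone would never destroy convexity. This suggests the question studied here: *once the control operator is random, does the noise in the source raise the level from which Pontryagin's principle is sufficient, and what is that level?*

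For Gaussian $\xi$ and the class of all convex targets, the source can be ignored. Let $k$ be the number of gains in $B$ and $\beta$ their signal-to-noise ratio (Definition 2.1). For $\beta<\infty$, set

$$c^*(k,\beta):=\begin{cases}2\Phi\big(\sqrt{\beta^2+2}\big)-1&\text{if }k=1,\\[1mm] \Phi\Big(\dfrac{\beta+\sqrt{\beta^2+4k+4}}{2}\Big)&\text{if }k\ge2.\end{cases} \tag{2}$$

We prove that the feasible set is convex for $c\ge c^*(k,\beta)$, for every closed convex target and every affine source term, with no hypothesis on the radius function. Under a rank condition, which holds for both parabolic examples of [14], no lower level works for all targets. For one centred gain, the bound $\Phi(\sqrt{n+1})$ provided by [14] is thus replaced by the optimal value $0.8427\ldots$, for every $n$.

The main step is to integrate out the additive noise without losing convexity. Along each ray in the space of gains, we replace the conditional probability of success by a segment of the same mass. We prove that the reciprocal length of this segment is a convex function of the control (Theorem 3.1). For power weights along the rays, the corresponding statement is Ball's extension [1] of Busemann's theorem [3]; see [10] for a recent development. Its consequences for shadow systems are due to Campi and Gronchi [4] and to Cordero-Erausquin, Fradelizi, Paouris and Pivovarov [5]. Theorem 3.1 sharpens the Gaussian case of these results, much as Ehrhard's inequality [6] sharpens log-concavity. To our knowledge it is new.

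Section 2 sets up the problem. Section 3 contains the results on probability functions, and Sect. 4 applies them to the control problem and to the examples.

## 2 Formulation of the Problem

We write $\phi=\Phi'$, with $\phi(\pm\infty)=0$, and $\gamma_l$ for the standard Gaussian measure on $\mathbb R^l$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

Let $\mathbb H$ and $\mathbb U$ be real Hilbert spaces and $\mathbb L:=L^2([0,T];\mathbb U)$. Let $\mathcal U\subset\mathbb L$ be the set of controls with values in a closed convex set $U\subset\mathbb U$. The following assumption is in force throughout.

$(\mathbf H_S)$ The vector $\xi\sim\mathcal N(\mu,\Sigma)$ takes values in $\mathbb R^n$, and $\Sigma$ is positive definite. The operator $A$ is deterministic, and $B(z)$ and $E(t,z)$ are affine in $z$, with $B\not\equiv0$. These data satisfy the well-posedness hypothesis of the same name in [14].

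For the convexity results, well-posedness is only needed to ensure that the final state is a continuous affine function of $u\in\mathbb L$ for every $z$.

**Definition 2.1** The *number of gains* is $k:=\dim\operatorname{span}\{B(z):z\in\mathbb R^n\}$. Given a basis $B_1,\dots,B_k$ of this space, write $B(z)=\sum_{i=1}^kb_i(z)B_i$. The *gains* $b_i$ are linearly independent affine functions. Their *signal-to-noise ratio* is

$$\beta:=\sup\Big\{\frac{|\mathbb E[f(\xi)]|}{\sqrt{\operatorname{Var}f(\xi)}}\ :\ f\in\operatorname{span}\{b_1,\dots,b_k\},\ f\neq0\Big\}\in[0,\infty].$$

The ratio does not depend on the basis. It is infinite exactly when the span of the gains contains the constants. We complete (2) by setting $c^*(1,\infty):=0$, which corresponds to a deterministic $B$, and $c^*(k,\infty):=1$ for $k\ge2$. When $\beta<\infty$, we always choose the basis so that

$$b(\xi):=(b_1(\xi),\dots,b_k(\xi))\sim\mathcal N(m,I_k),\qquad |m|=\beta. \tag{3}$$

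The final value of the mild solution of (1) for $\xi=z$ is

$$X(u,z)=y(z)+\sum_{i=1}^kb_i(z)\Lambda_iu,\qquad \Lambda_iu:=\int_0^Te^{A(T-t)}B_iu(t)\,dt. \tag{4}$$

Here $y:\mathbb R^n\to\mathbb H$ is affine and the operators $\Lambda_i:\mathbb L\to\mathbb H$ are bounded. Given a closed convex target $K\subset\mathbb H$ and $c\in(0,1)$, put

$$\mathcal J_1(u):=\mathbb P[X(u,\xi)\in K],\qquad \mathcal F_c:=\{u\in\mathbb L:\mathcal J_1(u)\ge c\}.$$

The control problem is

$$(\mathcal P_1)\qquad\text{Maximize }\{\mathcal J_2(u)\ :\ u\in\mathcal U\cap\mathcal F_c\}.$$

The next two assumptions are needed only for Pontryagin's principle.

$(\mathbf H_\Psi)$ $K=\{\Psi\le0\}$, where $\Psi:\mathbb H\to\mathbb R$ is convex and continuously differentiable, and $\Psi$ and $\nabla\Psi$ have polynomial growth.

$(\mathbf H_J)$ The objective $\mathcal J_2:\mathbb L\to\mathbb R$ is concave and continuously differentiable.

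Under $(\mathbf H_\Psi)$, the function $\mathcal J_1$ is continuously differentiable near every $u$ with $\Psi(X(u,\mu))<0$ [14, Theorems 3.3 and 4.1, Remark 4.1]. Its gradient is a spherical average involving adjoint states, whose expression we shall not need.

**Definition 2.2** A control $u\in\mathcal U\cap\mathcal F_c$ with $\Psi(X(u,\mu))<0$ is an *extremal* if there is a nonzero pair $(\lambda_0,\lambda)\in\{0,1\}\times[0,\infty)$ such that $\lambda(\mathcal J_1(u)-c)=0$ and, for a.e. $t$,

$$\big\langle\lambda_0\nabla\mathcal J_2(u)(t)+\lambda\nabla\mathcal J_1(u)(t),\,u(t)-v\big\rangle_{\mathbb U}\ge0\qquad\forall v\in U. \tag{5}$$

It is *normal* if one can take $\lambda_0=1$.

This is the Pontryagin system of [14, Theorem 4.4], with the sign convention of inequality (45) there. Every optimal control with $\Psi(X(u,\mu))<0$ is an extremal.

The optimality of $c^*$ will be proved under a rank condition.

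$(\mathbf H_R)$ There are $u_0,u_1\in\mathbb L$ such that the $2k$ vectors $\Lambda_iu_j$ are linearly independent modulo the finite-dimensional space $Y:=\operatorname{span}\{y(z):z\in\mathbb R^n\}$.

Some such condition is necessary: if $\mathbb H=\mathbb R$, then $\mathcal F_c$ is convex for all $c\ge1/2$ by [8, 11].

## 3 Concavity Properties of Probability Functions

### 3.1 The Effective Radius

A function $g$ with values in $[-\infty,\infty]$ is called concave if its hypograph $\{(x,\eta):\eta\in\mathbb R,\ \eta\le g(x)\}$ is convex. Equivalently, the concavity inequality holds between any two points where $g>-\infty$. We use Ehrhard's inequality [6] in the following form.

**(E)** *If $V$ is a vector space and $C\subset V\times\mathbb R^l$ is convex, then $v\mapsto\Phi^{-1}\big(\gamma_l\{\eta:(v,\eta)\in C\}\big)$ is concave.*

Fix $p>0$ and $a\in\mathbb R$, and put

$$w(r):=r^{p-1}e^{ar-r^2/2},\qquad W(r):=\int_0^rw,\qquad h(r):=p+ar-r^2.$$

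Then $(rw)'=hw$ on $(0,\infty)$, the function $h$ is concave on $\mathbb R$, and $h(0)>0$.

**Definition 3.1** Let $V$ be a normed space, let $C\subset V\times\mathbb R^l$ be closed and convex, and set $F(v):=\gamma_l\{\eta:(v,\eta)\in C\}$. The *effective radius* $\varrho(v)\in[0,\infty]$ is defined by

$$W(\varrho(v))=\int_0^\infty F(rv)\,w(r)\,dr. \tag{6}$$

The case $l=0$ is included by adding a dummy variable. If $l=0$ and $0\in C$, then $1/\varrho$ is the gauge of $C$, hence convex. We shall reduce the general case to this one.

### 3.2 Convexity of the Reciprocal Effective Radius

The following deformation preserves concavity. To first order, it also preserves the mass on every ray and moves that mass towards the origin. It consists of a projective map, an Ehrhard symmetrization and a vertical shift. The symmetrization acts like the collapse step in Brenier's scheme for conservation laws [2].

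**Lemma 3.1** *Let $\nu\in\mathbb R$ and let $g:\mathbb R^2\to[-\infty,\infty]$ be concave with $g(0)\ge\nu$. For small $\varepsilon>0$ there are concave functions $g_\varepsilon$ with $g_\varepsilon(0)\ge\nu$ such that, for every $e=(1,s)\in\mathbb R^2$ and $i\in\{0,1\}$,*

$$\int_0^\infty\!\Phi(g_\varepsilon(re))\,r^iw\,dr=\int_0^\infty\!\Phi(g(re))\,r^iw\,dr-i\,\varepsilon\int_0^\infty\!\phi(g(re))\,rw\,dr+o(\varepsilon). \tag{7}$$

**Proof** *Step 1: construction.* Let $\varepsilon\le1/4$, $R:=\varepsilon^{-1/4}$ and $\pi(\eta):=\eta/(1-\varepsilon\eta)$. On $[-R,R]$, the function $\pi$ is increasing and convex, and

$$0\le\pi(\eta)-\eta\le2\varepsilon\eta^2\le1. \tag{8}$$

For $x\in\mathbb R^2$, define

$$I_\varepsilon(x):=\{\eta\in[-R,R]:\ \eta\le g((1-\varepsilon\eta)x)\}.$$

The set $\{(x,\pi(\eta)):\eta\in I_\varepsilon(x)\}$ is the image of the convex set $\{(x,\eta):|\eta|\le R,\ \eta\le g(x)\}$ under the projective map $(x,\eta)\mapsto(x,\eta)/(1-\varepsilon\eta)$. It is therefore convex.

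Consequently, $I_\varepsilon(x)$ is an interval, and it is nonempty on a convex set $D_\varepsilon$. Let $\eta_-(x)\le\eta_+(x)$ be its endpoints. On $D_\varepsilon$, the function $\pi\circ\eta_-$ is convex and $\pi\circ\eta_+$ is concave. Since $\pi^{-1}$ is concave and increasing, $\eta_+$ is concave too. Hence the set

$$\{(x,\eta):x\in D_\varepsilon,\ \pi(\eta_-(x))\le\eta\le\eta_+(x)\}$$

is convex. Define $\tilde g_\varepsilon(x)$ by requiring that $\Phi(\tilde g_\varepsilon(x))$ be the $\gamma_1$-measure of its section at $x$. By (E), $\tilde g_\varepsilon$ is concave, and so is

$$g_\varepsilon(x):=\tilde g_\varepsilon(x)+\varepsilon h(x_1).$$

*Step 2: comparison with $I_\varepsilon$.* Put $\Delta_\varepsilon(x):=\gamma_1(I_\varepsilon(x))-\Phi(\tilde g_\varepsilon(x))$. It vanishes outside $D_\varepsilon$. On $D_\varepsilon$, (8) gives

$$0\le\Delta_\varepsilon\le\Phi(\pi(\eta_-))-\Phi(\eta_-)\le2\varepsilon\,\eta_-^2\max_{[\eta_-,\eta_-+1]}\phi. \tag{9}$$

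Thus $\Delta_\varepsilon/\varepsilon$ is uniformly bounded, and it tends to zero at any point where $\eta_-=-R$ for all small $\varepsilon$.

This applies to $x=0$, because $I_\varepsilon(0)\supset[-R,\nu]$ for small $\varepsilon$. We get $\Phi(\tilde g_\varepsilon(0))\ge\Phi(\nu)-o(\varepsilon)$. Therefore $g_\varepsilon(0)\ge\nu-o(\varepsilon)+p\varepsilon\ge\nu$ for small $\varepsilon$.

Now fix $e$ and consider the interval $\{r>0:g(re)>-\infty\}$. On its interior, $r\mapsto g(re)$ is either finite and continuous or identically $+\infty$. Recall that $\varepsilon R\to0$. For an interior point $r$, it follows that $\eta_-(re)=-R$ for small $\varepsilon$ and that $\gamma_1(I_\varepsilon(re))\to\Phi(g(re))$. For $r$ outside the closure of the interval, $I_\varepsilon(re)$ is empty for small $\varepsilon$. Set $\omega:=r^iw$. By (9) and dominated convergence,

$$\tilde g_\varepsilon(re)\to g(re)\ \text{ for a.e. }r,\qquad\int_0^\infty\Delta_\varepsilon(re)\,\omega\,dr=o(\varepsilon). \tag{10}$$

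*Step 3: expansion.* With $q=1/(1-\varepsilon\eta)$, Fubini's theorem and a dilation give

$$\int_0^\infty\gamma_1(I_\varepsilon(re))\,\omega\,dr=\int_{-R}^R\phi(\eta)\int_0^\infty\mathbf 1_{\{\eta\le g(re)\}}\,q\,\omega(qr)\,dr\,d\eta .$$

For $q\in[1/2,2]$, the second derivative of $q\,\omega(qr)$ in $q$ is bounded by a fixed integrable function of $r$. Hence

$$q\,\omega(qr)=\omega(r)+\varepsilon\eta\,(r\omega)'(r)+O(\varepsilon^2\eta^2)\quad\text{in }L^1(0,\infty),$$

uniformly for $|\eta|\le R$. After this substitution, extending the integral in $\eta$ to $\mathbb R$ costs $o(\varepsilon)$. We have $\int_{-\infty}^g\eta\phi(\eta)\,d\eta=-\phi(g)$ and $(r\omega)'=(h+i)\omega$. Together with (10), this yields

$$\int_0^\infty\!\Phi(\tilde g_\varepsilon(re))\,\omega\,dr=\int_0^\infty\!\Phi(g(re))\,\omega\,dr-\varepsilon\int_0^\infty\!(h+i)\,\phi(g(re))\,\omega\,dr+o(\varepsilon).$$

Finally, $|\Phi(x+\varepsilon h)-\Phi(x)-\varepsilon h\phi(x)|\le\varepsilon^2h^2$ for all $x\in[-\infty,\infty]$. By (10), passing from $\tilde g_\varepsilon$ to $g_\varepsilon$ therefore adds $\varepsilon\int_0^\infty h\,\phi(g(re))\,\omega\,dr+o(\varepsilon)$. This proves (7). □

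**Theorem 3.1** *In the setting of Definition 3.1, the function $1/\varrho:V\to[0,\infty]$ is convex.*

**Proof** Fix $v_0,v_1\in V$ and $s\in(0,1)$. For $j\in\{0,s,1\}$, let $e_j:=(1,j)$. For a concave function $f$ on $\mathbb R^2$, put

$$\mathsf m_j(f):=\int_0^\infty\Phi(f(re_j))\,w\,dr,\qquad \mathsf L(f):=\sum_j\int_0^\infty\Phi(f(re_j))\,rw\,dr,$$

and $\mathsf m:=(\mathsf m_0,\mathsf m_s,\mathsf m_1)$. The map $\Theta:=1/W^{-1}$ is continuous from $[0,W(\infty)]$ to $[0,\infty]$. Hence the set

$$S:=\big\{(a_0,a_s,a_1)\in[0,W(\infty)]^3:\ \Theta(a_s)\le(1-s)\Theta(a_0)+s\Theta(a_1)\big\}$$

is closed. The function $g(x):=\Phi^{-1}\big(F(x_1v_0+x_2(v_1-v_0))\big)$ is concave by (E). It is upper semicontinuous by Fatou's lemma, since $C$ is closed. We have to show that $\mathsf m(g)\in S$.

Assume first that $g(0)\ge\nu$ for some $\nu\in\mathbb R$. Given $\delta>0$, we maximize the bounded functional

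$$\mathcal Q(f):=\operatorname{dist}(\mathsf m(f),S)-\delta\,\mathsf L(f)$$

over all concave $f:\mathbb R^2\to[-\infty,\infty]$ with $f(0)\ge\nu$.

Let $(f_N)$ be a maximizing sequence. The functions $r\mapsto\Phi(f_N(re_j))$ are quasi-concave with values in $[0,1]$, so their total variation is at most $2$. By Helly's selection theorem, we may assume that they converge pointwise. The function $f:=\liminf f_N$ is concave, and $f(0)\ge\nu$. By dominated convergence, it is a maximizer.

Apply Lemma 3.1 to $f$. Since the distance to $S$ is Lipschitz,

$$\mathcal Q(f_\varepsilon)=\mathcal Q(f)+\delta\varepsilon\sum_j\int_0^\infty\phi(f(re_j))\,rw\,dr+o(\varepsilon).$$

Maximality forces $f(re_j)\in\{-\infty,+\infty\}$ for a.e. $r$ and each $j$. The set $Z:=\{f=+\infty\}\cup\{0\}$ is convex, because $f(0)>-\infty$. Moreover $\Theta(\mathsf m_j(f))$ is the value at $e_j$ of the gauge of $Z$. As the gauge is convex, $\mathsf m(f)\in S$.

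Thus $\mathcal Q(g)\le\mathcal Q(f)\le0$, that is, $\operatorname{dist}(\mathsf m(g),S)\le\delta\,\mathsf L(g)$. Letting $\delta\to0$ gives $\mathsf m(g)\in S$.

It remains to treat $g(0)=-\infty$. If $g\equiv-\infty$, then $\mathsf m(g)=0\in S$. Otherwise, the functions

$$x\mapsto\sup_{x'}\big(\min\{g(x'),R\}-N|x-x'|\big)$$

are finite and concave, so the first case applies to them. By upper semicontinuity, they decrease to $\min\{g,R\}$ as $N\to\infty$. We let $N\to\infty$, then $R\to\infty$, and use that $S$ is closed. □

**Remark 3.1** Let $(K_s)$ be a shadow system of origin-symmetric convex bodies in $\mathbb R^n$, moving along the first axis. The polar bodies have the form $K_s^\circ=\{(r,\eta):((r,sr),\eta)\in C\}$ with $C$ closed, convex and symmetric. Theorem 3.1 with $p=1$ and $a=0$ shows that $s\mapsto1/r_s$ is convex, where $\gamma_n(K_s^\circ)=\gamma_1([-r_s,r_s])$. This strengthens the convexity of $1/\gamma_n(K_s^\circ)$ proved in [5, Theorem 3.5].

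### 3.3 Probability Functions with One Random Gain

For the rest of Sect. 3, let $\zeta\sim\mathcal N(m,I_k)$ and $\eta\sim\mathcal N(0,I_l)$ be independent, and let $\beta=|m|<\infty$. With $C$ as in Definition 3.1, consider

$$\varphi(M):=\mathbb P[(M\zeta,\eta)\in C]$$

as a function of the linear map $M:\mathbb R^k\to V$. For $\theta\in\mathbb S^{k-1}$, the weight

$$w_\theta(r):=(2\pi)^{-k/2}r^{k-1}e^{-|r\theta-m|^2/2}$$

is a constant multiple of $w$ with $p=k$ and $a=\langle m,\theta\rangle$. Let $W_\theta(r):=\int_0^rw_\theta$, and let $\varrho_\theta(M)$ be the effective radius of $M\theta$ for this weight. Polar coordinates in $\mathbb R^k$ and Theorem 3.1 give

$$\varphi(M)=\int_{\mathbb S^{k-1}}W_\theta(\varrho_\theta(M))\,d\theta,\qquad\text{with each }1/\varrho_\theta\text{ convex in }M. \tag{11}$$

Here $d\theta$ is the surface measure, or the counting measure if $k=1$. The rays start from the point where the gains vanish, not from their mean.

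Let $k=1$. After a change of sign we may take $m=\beta$. Then (11) reads

$$\varphi=\Gamma\Big(\frac1{\varrho_1},\frac1{\varrho_{-1}}\Big),\qquad\Gamma(x_+,x_-):=\Phi\Big(\frac1{x_+}-\beta\Big)-\Phi\Big(-\frac1{x_-}-\beta\Big). \tag{12}$$

The function $\Gamma$ is continuous on $[0,\infty]^2$ and strictly decreasing in each variable.

**Lemma 3.2** *If $c^*(1,\beta)\le c<1$, then $\{\Gamma\ge c\}$ is a convex subset of $[0,\infty)^2$. If $0<c<c^*(1,\beta)$, there is a segment in $(0,\infty)^2$ such that $\Gamma=c$ at its midpoint and $\Gamma>c$ at its endpoints.*

**Proof** For $r\ne0$, write $y=r-\beta$ and $\kappa(r):=(2/r-y)/\phi(y)$. At a point of $(0,\infty)^2$, the vector $(1/\partial_+\Gamma,-1/\partial_-\Gamma)$ is tangent to the level curve of $\Gamma$. The second derivative of $\Gamma$ in this direction is

$$\frac{\partial_+^2\Gamma}{(\partial_+\Gamma)^2}+\frac{\partial_-^2\Gamma}{(\partial_-\Gamma)^2}=\kappa(1/x_+)-\kappa(-1/x_-). \tag{13}$$

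A direct computation gives

$$-\frac{\kappa'(r)}{\phi(y)}=\frac{2/r^2+1-2y/r+y^2}{\phi(y)^2}=\frac{\kappa(r)^2}2+\psi(y),\qquad\psi(y):=\frac{1+y^2/2}{\phi(y)^2}. \tag{14}$$

Thus $\kappa$ decreases strictly, from $+\infty$ to $-\infty$, on each of $(-\infty,0)$ and $(0,\infty)$. For $\vartheta\in\mathbb R$, let $r_-(\vartheta)<0<r_+(\vartheta)$ be the solutions of $\kappa(r)=\vartheta$. Put $y_\pm:=r_\pm-\beta$ and $P(\vartheta):=\Phi(y_+)-\Phi(y_-)$. By (14),

$$P'(\vartheta)=\frac1{\vartheta^2/2+\psi(y_-)}-\frac1{\vartheta^2/2+\psi(y_+)}.$$

Since $\psi$ increases with $|y|$ and $y_+>y_-$, the derivative $P'$ has the sign of $y_++y_-$. This sum decreases strictly with $\vartheta$.

At both points $\bar r_\pm:=\beta\pm\sqrt{\beta^2+2}$, the function $\kappa$ takes the value $-\beta/\phi(\sqrt{\beta^2+2})$. For this value of $\vartheta$ we have $y_++y_-=0$. Hence

$$\max_\vartheta P(\vartheta)=2\Phi\big(\sqrt{\beta^2+2}\big)-1=c^*(1,\beta).$$

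Suppose that (13) is positive at some point, and choose $\vartheta$ strictly between $\kappa(-1/x_-)$ and $\kappa(1/x_+)$. Then $1/x_+<r_+(\vartheta)$ and $-1/x_->r_-(\vartheta)$. It follows that $\Gamma(x_+,x_-)<P(\vartheta)\le c^*(1,\beta)$. So (13) is nonpositive wherever $\Gamma\ge c^*(1,\beta)$.

Let $c^*(1,\beta)\le c<1$. Since $(1-\Phi)/\phi$ is decreasing,

$$1-c^*(1,\beta)\le2e^{-1}(1-\Phi(\beta)),$$

so $c>\Phi(\beta)$. On the other hand, $\Gamma\le\Phi(\beta)$ when one of its arguments is infinite. Hence $\{\Gamma\ge c\}$ is the part of the quadrant below the graph of a continuous decreasing function on a compact interval. In the interior of the interval this function is smooth, and its second derivative has the sign of (13). It is therefore concave, which proves the first assertion.

Let $0<c<c^*(1,\beta)$, and choose $q\in(0,1)$ with $\mathbb P[q\bar r_-\le\zeta\le q\bar r_+]=c$. Then

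$$\kappa(q\bar r_+)>\kappa(\bar r_+)=\kappa(\bar r_-)>\kappa(q\bar r_-).$$

So (13) is positive at a point of $\{\Gamma=c\}$, and a short tangent segment has the required property. □

### 3.4 Probability Functions with Several Random Gains

Let $k\ge2$ and $d:=(\beta+\sqrt{\beta^2+4k+4})/2$, so that $c^*(k,\beta)=\Phi(d)$. With $r=1/x$, we have

$$\frac{d^2}{dx^2}W_\theta(1/x)=r^3w_\theta(r)\,\big(k+1+\langle m,\theta\rangle r-r^2\big). \tag{15}$$

Let $r_\theta$ be the positive root of the last factor. Then $x\mapsto W_\theta(1/x)$ is concave on $[0,1/r_\theta]$ and strictly convex beyond. Such concavity in a transformed variable is the mechanism of [7, 9, 15]. The root is smallest in a direction $\theta_0$ with $m=-\beta\theta_0$, and $r_{\theta_0}=d-\beta$.

We need to show that $\varphi\ge\Phi(d)$ places every effective radius in the concave range. This uses an elementary fact.

**Lemma 3.3** *For $q\ge3$, the following function is nonincreasing on $(0,\infty)$:*

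$$Q(\sigma):=\int_0^1e^{qx-\sigma x^2/2}\,dx\Big/\int_0^\infty e^{-qx-\sigma x^2/2}\,dx .$$

**Proof** Normalize the two integrands to probability densities $p_1$ on $[0,1]$ and $p_2$ on $[0,\infty)$, with expectations $\mathbb E_1$ and $\mathbb E_2$. Then $2Q'/Q=\mathbb E_2x^2-\mathbb E_1x^2$.

The density $p_2$ is a decreasing function times an exponential density of rate $q$. It is also a decreasing function times the half-normal density proportional to $e^{-\sigma x^2/2}$. Hence $\mathbb E_2x^2\le\min\{2/q^2,1/\sigma\}$.

If $\sigma\le2q$, then $p_1(1-x)\ge p_1(x)$ for $x\le1/2$. So $\mathbb E_1x\ge1/2$, and $\mathbb E_1x^2\ge1/4>2/q^2$.

If $\sigma>2q$, the log-concave function $p_1$ attains its minimum at $1$. So $\mathbb E_1x\ge p_1(1)/2$. Integrating $(xp_1)'$ gives $\sigma\,\mathbb E_1x^2=1+q\,\mathbb E_1x-p_1(1)\ge1$.

In both cases $Q'\le0$. □

**Lemma 3.4** *If $\varphi(M)\ge\Phi(d)$, then $\varrho_\theta(M)\ge r_\theta$ for every $\theta\in\mathbb S^{k-1}$.*

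**Proof** Fix $\theta$, and put $D(\tau):=|\tau r_\theta\theta-m|$ for $\tau\in[0,\infty]$. The equation defining $r_\theta$ gives

$$D(\tau)^2=r_\theta^2(\tau^2-2\tau)+2(k+1)\tau+\beta^2 .$$

Thus $\int_0^1\phi(D)\big/\int_1^\infty\phi(D)=Q(r_\theta^2)$, with $q=k+1$ in Lemma 3.3. In the direction $\theta_0$, the function $D$ is affine with $D(0)=\beta$ and $D(1)=d$. Lemma 3.3 therefore yields

$$Q(r_\theta^2)\le Q(r_{\theta_0}^2)=\frac{\Phi(d)-\Phi(\beta)}{1-\Phi(d)}. \tag{16}$$

Set $\lambda:=(1-\Phi(d))/\int_1^\infty\phi(D)>0$. We claim that

$$H(\tau):=\Phi(D(\tau))-\lambda\int_1^\tau\phi(D(s))\,ds\le\Phi(d)\qquad\forall\tau\in[0,\infty]. \tag{17}$$

Indeed, $H'=\phi(D)(D'-\lambda)$ a.e., and $D$ is convex. So $H$ attains its maximum at $0$ or at $\infty$. We have $H(\infty)=\Phi(d)$, and (16) gives $H(0)=\Phi(\beta)+(1-\Phi(d))Q(r_\theta^2)\le\Phi(d)$.

Now consider the closed convex set $S_\eta:=\{x\in\mathbb R^k:(Mx,\eta)\in C\}$, and let

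$$\tau(\eta):=\sup\{\tau\ge0:[0,\tau r_\theta\theta]\subset S_\eta\},\qquad\sup\emptyset:=0 .$$

This function is upper semicontinuous. If $\tau(\eta)<\infty$, the point $\tau(\eta)r_\theta\theta$ is not interior to $S_\eta$. Then $S_\eta$ lies in a half-space whose boundary passes through that point. In all cases, therefore, $\mathbb P[\zeta\in S_\eta\mid\eta]\le\Phi(D(\tau(\eta)))$. Taking expectations and using (17), we obtain

$$\Phi(d)\le\varphi(M)\le\Phi(d)+\lambda\,\mathbb E\int_1^{\tau(\eta)}\phi(D(s))\,ds .$$

The last expectation is thus nonnegative. For every $\tau\ge0$, on either side of $1$, we have $\int_1^\tau s^{k-1}\phi(D)\,ds\ge\int_1^\tau\phi(D)\,ds$. The left-hand side is a fixed positive multiple of $W_\theta(\tau r_\theta)-W_\theta(r_\theta)$. By (6), we conclude that

$$W_\theta(\varrho_\theta(M))\ge\mathbb E\,W_\theta(\tau(\eta)r_\theta)\ge W_\theta(r_\theta).\qquad\square$$

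### 3.5 The Convexity Level and Its Optimality

**Theorem 3.2** *Let $k\ge1$ and $c^*(k,\beta)\le c<1$. Then $\{\varphi\ge c\}$ is convex, and for $k\ge2$ the function $\varphi$ is concave on it. Moreover, if $\varphi(M_0)=c<\varphi(M_1)$, then*

$$\liminf_{s\downarrow0}\frac{\varphi((1-s)M_0+sM_1)-c}{s}>0. \tag{18}$$

**Proof** Let $k\ge2$. By (11), the set $\{M:\varrho_\theta(M)\ge r_\theta\ \forall\theta\}$ is convex. On this set, (15) shows that each $W_\theta(\varrho_\theta(M))$ is a decreasing concave function of the convex function $1/\varrho_\theta(M)$. So $\varphi$ is concave there. By Lemma 3.4, the set contains $\{\varphi\ge c\}$, and all the assertions follow.

Let $k=1$ and $\varphi(M_j)\ge c$ for $j=0,1$. Put $x^j:=(1/\varrho_1(M_j),1/\varrho_{-1}(M_j))$. By (11), (12) and the monotonicity of $\Gamma$,

$$\varphi((1-s)M_0+sM_1)\ge\Gamma((1-s)x^0+sx^1).$$

The right-hand side is at least $c$ by Lemma 3.2.

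Suppose now that $\Gamma(x^0)=c<\Gamma(x^1)$. The function $\Gamma$ is $C^1$ on $[0,\infty)^2$, and $\nabla\Gamma(x^0)\cdot(1,1)<0$ because $x^0\ne0$. For small $\delta>0$, the point $x^1+\delta(1,1)$ lies in the convex set $\{\Gamma\ge c\}$. Hence

$$\nabla\Gamma(x^0)\cdot(x^1-x^0)\ge-\delta\,\nabla\Gamma(x^0)\cdot(1,1)>0,$$

which gives (18). □

**Proposition 3.1** *Let $k\ge1$ and $0<c<c^*(k,\beta)$. There are sublinear functions $N_0,N_1:\mathbb R^k\to[0,\infty)$ such that*

$$\mathbb P\big[\tfrac12(N_0+N_1)(\zeta)\le1\big]<c<\mathbb P[N_j(\zeta)\le1],\qquad j=0,1. \tag{19}$$

**Proof** It suffices to find $N_0,N_1$, positive outside the origin, that satisfy (19) with equality on the left. Multiplying both by a constant slightly larger than $1$ then gives (19).

For $k=1$, take $N_j(x):=\max\{x_+^jx,-x_-^jx\}$, where $x^0,x^1$ are the endpoints of the segment in Lemma 3.2.

Let $k\ge2$. Choose $r\in(0,r_{\theta_0})$ with $\Phi(r+\beta)>c$. The half-space $\{\langle x,\theta_0\rangle<r\}$ has probability $\Phi(r+\beta)$. It therefore contains a closed Euclidean ball of probability larger than $c$ that has $0$ in its interior. Shrink this ball by a homothety centred at $0$ until its probability is $c$, and let $N$ be its gauge. Then $N(\theta)>1/r_\theta$ in a neighbourhood $O$ of $\theta_0$ in the sphere.

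Let $\chi\ne0$ be a smooth function supported in $O$, extended to $\mathbb R^k$ by positive homogeneity of degree one. The Hessian of $N$ at each $\theta$ is positive definite on $\theta^\perp$. So $N+\varepsilon\chi$ is sublinear, and positive outside the origin, for small $|\varepsilon|$. We have

$$\mathbb P[(N+\varepsilon\chi)(\zeta)\le1]=\int_{\mathbb S^{k-1}}W_\theta\Big(\frac1{N(\theta)+\varepsilon\chi(\theta)}\Big)\,d\theta .$$

By (15), the second derivative at $\varepsilon=0$ is positive. The first derivative is a linear functional of $\chi$, which ranges over an infinite-dimensional space. We choose $\chi\ne0$ in its kernel, and take $N_0=N-\varepsilon\chi$ and $N_1=N+\varepsilon\chi$ with $\varepsilon>0$ small. □

## 4 Analysis of the Control Problem

We return to the setting of Sect. 2.

**Theorem 4.1** *Assume $(\mathbf H_S)$ and let $c\in(0,1)$.*

*(a) If $c\ge c^*(k,\beta)$, then $\mathcal F_c$ is convex for every closed convex target $K$. If also $k\ge2$, then $\mathcal J_1$ is concave on $\mathcal F_c$.*

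*(b) If $c<c^*(k,\beta)$ and $(\mathbf H_R)$ holds, there is a target satisfying $(\mathbf H_\Psi)$ for which $\mathcal F_c$ is not convex.*

**Proof** (a) If $\beta=\infty$, then $k=1$, since $c<1$. In this case $X$ is jointly affine, and $\mathcal J_1$ is log-concave by Prékopa's theorem [13].

Let $\beta<\infty$ and $\zeta:=b(\xi)$, as in (3). There is $\eta\sim\mathcal N(0,I_{n-k})$, independent of $\zeta$, such that $\xi$ is an affine function of $(\zeta,\eta)$. Write $y(\xi)=y_0+Y_1\zeta+Y_2\eta$ with $Y_1,Y_2$ linear, and define

$$M(u)x:=Y_1x+\sum_{i=1}^kx_i\Lambda_iu,\qquad C:=\{(v,\eta)\in\mathbb H\times\mathbb R^{n-k}:\ y_0+v+Y_2\eta\in K\}.$$

The set $C$ is closed and convex, and $M(u)$ is affine in $u$. By (4), $\mathcal J_1(u)=\varphi(M(u))$. Theorem 3.2 now applies.

(b) We first note that (19) can be achieved with $\zeta=b(\xi)$. For $\beta<\infty$, this is Proposition 3.1. If $\beta=\infty$, then $k\ge2$, and we can choose the basis so that $b_1\equiv1$ and $b_2(\xi)\sim\mathcal N(0,1)$. Take $R,\varepsilon>0$ with $2\Phi(R+\varepsilon)-1<c<\Phi(R)$. Then (19) holds for

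$$N_j(x):=\frac2\varepsilon\max\{(-1)^jx_2-Rx_1,\,0\},\qquad j=0,1.$$

Let $e_1,\dots,e_k$ be the canonical basis of $\mathbb R^k$. By $(\mathbf H_R)$, there is a bounded linear map $\Pi:\mathbb H\to\mathbb R^k\times\mathbb R^k$ that vanishes on $Y$ and satisfies $\Pi\Lambda_iu_0=(e_i,0)$ and $\Pi\Lambda_iu_1=(0,e_i)$. Put

$$u_s:=(1-s)u_0+su_1,\qquad D:=\{(x,x'):N_0(x)+N_1(x')\le1\}.$$

Then $\Pi X(u_s,\xi)=((1-s)\zeta,s\zeta)$. For $s\in[0,1]$, this point belongs to $D$ if and only if $(1-s)N_0(\zeta)+sN_1(\zeta)\le1$. The function

$$\Psi(x):=\operatorname{dist}(\Pi x,D)^2-\delta \tag{20}$$

satisfies $(\mathbf H_\Psi)$, and $\{\Psi\le0\}$ decreases to $\Pi^{-1}(D)$ as $\delta\downarrow0$. For small $\delta>0$, (19) gives

$$\mathcal J_1(u_{1/2})<c<\min\{\mathcal J_1(u_0),\mathcal J_1(u_1)\}.\qquad\square \tag{21}$$

**Remark 4.1** The whole trajectory also has the form (4), with values in $C([0,T];\mathbb H)$. Since Sect. 3 allows any normed space $V$, part (a) remains true when a closed convex state constraint is imposed jointly at all times.

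### 4.1 Sufficiency of Pontryagin's Principle

**Theorem 4.2** *Assume $(\mathbf H_S)$, $(\mathbf H_\Psi)$ and $(\mathbf H_J)$, and let $c\in(0,1)$ satisfy $c\ge c^*(k,\beta)$. Then every normal extremal is a global solution of $(\mathcal P_1)$. If some $\hat u\in\mathcal U$ satisfies the Slater condition $\mathcal J_1(\hat u)>c$, then every extremal is normal. If, in addition, $\mathcal J_2$ is strictly concave, there is at most one extremal.*

**Proof** Let $u$ be an extremal. Integrating (5) in time gives

$$\lambda_0D\mathcal J_2(u)(v-u)+\lambda D\mathcal J_1(u)(v-u)\le0\qquad\forall v\in\mathcal U. \tag{22}$$

Suppose that $\lambda_0=1$, and let $v\in\mathcal U\cap\mathcal F_c$. If $\lambda>0$, then $\mathcal J_1(u)=c$, and the convexity of $\mathcal F_c$ gives $D\mathcal J_1(u)(v-u)\ge0$. For every $\lambda\ge0$, (22) therefore yields $D\mathcal J_2(u)(v-u)\le0$. By concavity, $\mathcal J_2(v)\le\mathcal J_2(u)$. The inequality is strict if $\mathcal J_2$ is strictly concave and $v\ne u$.

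Suppose that $\lambda_0=0$ and that $\hat u$ exists. Then $\lambda>0$ and $\mathcal J_1(u)=c$. We have $D\mathcal J_1(u)(\hat u-u)>0$, by (18) if $\beta<\infty$ and by log-concavity if $\beta=\infty$. This contradicts (22). □

Below the level $c^*$, sufficiency itself is lost.

**Theorem 4.3** *Assume $(\mathbf H_S)$ and $(\mathbf H_R)$, with $U=\mathbb U$ and $\beta<\infty$, and let $1/2<c<c^*(k,\beta)$. There are a target satisfying $(\mathbf H_\Psi)$ and a reference control $\bar u\in\mathbb L$ with the following property. Problem $(\mathcal P_1)$ with $\mathcal J_2(u)=-\frac12\|u-\bar u\|_{\mathbb L}^2$ satisfies the Slater condition and has a normal extremal that is not optimal.*

**Proof** Take the target (20). By (21), the Slater condition holds and $u_{1/2}\notin\mathcal F_c$. The function $\mathcal J_1$ is an upper semicontinuous function of the finite-dimensional vector $(\Pi\Lambda_iu)_i$. So $\mathcal F_c$ is weakly closed, and it contains a point $u^*$ nearest to $u_{1/2}$.

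The convex set $\{z:\Psi(X(u^*,z))\le0\}$ has probability larger than $1/2$, so it contains $\mu$ in its interior. By (3), there is $z_0$ with $b(z_0)=0$, and $\Psi(X(u^*,z_0))=-\delta<0$. Convexity in $z$ now gives $\Psi(X(u^*,\mu))<0$. Hence $u^*$ is an extremal for the reference control $u_{1/2}$:

$$\lambda_0(u_{1/2}-u^*)+\lambda\nabla\mathcal J_1(u^*)=0 .$$

Suppose that $\lambda_0=0$. Then $\mathcal J_1(u^*)=c<1$ and $\nabla\mathcal J_1(u^*)=0$. Since $\Pi X(u,\xi)$ is bilinear in $(u,\zeta)$, we can write $\mathcal J_1(qu^*)=\mathbb P[qN(\zeta)\le1]$ for $q>0$, where $N\ge0$ is finite, sublinear and not identically zero. In polar coordinates, the derivative at $q=1$ is

$$-\int_{\{N(\theta)>0\}}\frac{w_\theta(1/N(\theta))}{N(\theta)}\,d\theta<0 ,$$

a contradiction. So $\lambda_0=1$.

For $q>0$, put $\bar u:=u^*+q(u_{1/2}-u^*)$. Then $u^*$ is a normal extremal for $\bar u$, with multipliers $(1,q\lambda)$. For one $j\in\{0,1\}$ we have $\langle u_j-u^*,u_{1/2}-u^*\rangle>0$. For large $q$, this gives

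$$\|u_j-\bar u\|^2-\|u^*-\bar u\|^2=\|u_j-u^*\|^2-2q\langle u_j-u^*,u_{1/2}-u^*\rangle<0 .$$

As $u_j$ is feasible, $u^*$ is not optimal. □

**Remark 4.2** (*On reliable gains*) The level $c^*(1,\beta)$ tends to one as $\beta\to\infty$, although a deterministic gain gives convexity at all levels. The cause is the rare event that the gain changes sign. Conditionally on $\{\zeta>0\}$, the probability of success is $W_1(\varrho_1)/W_1(\infty)$, which is quasi-concave by Theorem 3.1. This particular consequence also follows from Ball's theorem [1]. Theorems 4.1(b) and 4.3 do not claim that the defect of convexity is large.

### 4.2 Some Examples

**Heat equation with Neumann boundary control** Consider [14, Example 2.1]:

$$\partial_t\mathbf x=\Delta\mathbf x+a_0\mathbf x+E(t,\xi)\ \text{ in }\mathcal O,\qquad\partial_\nu\mathbf x=b(\xi)u\ \text{ on }\partial\mathcal O,$$

with $b$ a nonconstant affine function. Here $k=1$ and $\beta=|\mathbb E\,b(\xi)|/\sqrt{\operatorname{Var}b(\xi)}$.

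Let $\psi$ be an eigenfunction of $A$ with eigenvalue $\omega$. Then $\Lambda_1^*\psi$ is a nonzero multiple of $e^{\omega(T-t)}\psi|_{\partial\mathcal O}$. The trace is not zero, since otherwise the extension of $\psi$ by zero would be a compactly supported eigenfunction of the Laplacian. There are infinitely many distinct eigenvalues, so $\Lambda_1$ has infinite rank and $(\mathbf H_R)$ holds.

Whatever the source term, $\mathcal F_c$ is therefore convex for all closed convex targets if and only if

$$c\ge2\Phi\big(\sqrt{\beta^2+2}\big)-1 .$$

This level is about $0.843$, $0.917$ and $0.986$ for $\beta=0$, $1$ and $2$.

The case $\beta=0$ is the one in [14, Sect. 4.2]. There the nominal final state is interior to the target and does not depend on $u$. The reciprocal of the usual radius function is then a gauge composed with an affine map of $u$, so [14, Proposition 4.1] applies with $\alpha=-1$. It gives the level $\Phi(\sqrt{n+1})$, which exceeds $0.9995$ already for $n=10$.

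**Heat equation with pointwise controls** Consider [14, Example 2.2] on $(0,\pi)$ with Dirichlet conditions, $k\le n$ actuators at points $s_i\in(0,\pi)$, and an added source:

$$\partial_t\mathbf x=\Delta\mathbf x+a_0\mathbf x+\sum_{i=1}^k\xi_iu_i(t)\,\delta(\cdot-s_i)+E(t,\xi).$$

There are $k$ gains, and $\beta^2=\hat\mu^\top\hat\Sigma^{-1}\hat\mu$, where $\hat\mu$ and $\hat\Sigma$ are the mean and covariance of $(\xi_1,\dots,\xi_k)$.

The operator $\Lambda_i$ acts only on the $i$-th component of the control. It has infinite rank, since $\sin(js_i)\ne0$ for infinitely many $j$. The $2k$ vectors in $(\mathbf H_R)$ can thus be chosen one after the other, and the exact level is again (2). For $k=n\ge2$ and $\mu=0$, it equals $\Phi(\sqrt{n+1})$. So the earlier bound is optimal when every component of the noise is a centred gain.

## 5 Conclusion

For linear systems with Gaussian data that satisfy $(\mathbf H_R)$, we have found the exact probability level from which the chance constraint is convex for all convex targets. It depends only on the number of gains and on their signal-to-noise ratio. From that level on, Pontryagin's principle certifies global optimality for concave objectives under a Slater condition. The source term drops out because its effect can be absorbed into effective radii with convex reciprocals.

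The level is a worst case over targets, and a particular target may allow a lower one. The argument also depends on the Gaussian law, through Ehrhard's inequality and Lemma 3.1. We do not know whether the additive noise can be eliminated in the same way for the other elliptical laws considered in [14].
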